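# SHARP HÖLDER EXPONENTS FOR GENERIC SECOND ORDER OPTIMALITY CONDITIONS IN NONSMOOTH VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Second order necessary optimality conditions are usually tested along parabolas $\bar x+tv+O(t^2)$. We determine how far the parabolas must be widened to make the test generically sufficient. Let $n\ge2$ and $1<\gamma<1+\frac1{3(n-1)}$. For any lower semicontinuous function on $\mathbb R^n$ and almost every linear perturbation, a proximal critical point is a local minimizer if and only if it passes the test along sequences $\bar x+tv+O(t^\gamma)$. If the gradient is locally $\alpha$-Hölder with $\alpha>\frac{3n-4}{3n-2}$, straight lines suffice. Both thresholds are sharp; the endpoint cases are left open. We deduce a generic characterization of the locally properly efficient solutions whose values lie on a prescribed reference line, for lower semicontinuous objectives on an arbitrary closed set.

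2020 Mathematics Subject Classification: Primary 90C29, 90C46; Secondary 49J52, 28A75.

Key words and phrases: properly efficient solutions, second order optimality conditions, second order contingent set, generic properties, Alexandrov's theorem.

## 1. Introduction and preliminaries

A vector optimization problem asks for the simultaneous minimization of several objectives. Its properly efficient solutions, introduced by Geoffrion [1], are the efficient solutions at which the trade-offs stay bounded. Building on first order results of Ward and Lee [2], Lee and Kim [3] derived second order necessary conditions for these solutions. They admit any closed constraint set and, under a qualification condition, lower semicontinuous objectives. Multiplier forms for constraint systems can be found in [4].

Following Ben-Tal and Zowe [5], such conditions examine the problem along parabolas. They have matching sufficient conditions when the data are second order regular [6] or parabolically regular [7, 8]. For functions with Lipschitz gradient, straight lines are enough [9]. Drusvyatskiy, Ioffe and Lewis [10] proved that parabolic conditions have no gap for generically perturbed semialgebraic problems. Without such structure one can use the second subderivative [7, Theorem 13.24]. It admits every sequence $\bar x+tv+o(t)$, and its positivity is essentially a restatement of quadratic growth. We know of no published result for general data between the errors $o(t)$ and $O(t^2)$.

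Our aim is to find the exact error that is needed in the generality of [3]. Throughout, $n\ge2$ and

$$d=n-1,\qquad \gamma_n=1+\frac1{3d},\qquad \alpha_n=\frac2{\gamma_n}-1=\frac{3n-4}{3n-2}.$$

Thus $\gamma_2=4/3$ and $\alpha_2=1/2$. For almost every linear perturbation, we show that an error $O(t^\gamma)$ with $1<\gamma<\gamma_n$ suffices at all proximal critical points of a lower semicontinuous function (Theorem 2.2). The vector version is Theorem 3.1. If the gradient is locally $\alpha$-Hölder with $\alpha>\alpha_n$, no error is needed at these points (Theorem 3.2). These statements are false for $\gamma>\gamma_n$ and $\alpha<\alpha_n$, respectively (Theorem 4.1).

Let $S\subset\mathbb R^n$ be nonempty and closed, and let $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ be lower semicontinuous. Write $f=(f_1,\dots,f_p)$ and $\mathbf 1=(1,\dots,1)$. For $a\in\mathbb R^n$ consider

$$(\mathrm{VP}_a)\qquad \text{Minimize } f^a(x):=f(x)+\langle a,x\rangle\mathbf 1\quad\text{subject to } x\in S.$$

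For a scalar function $\varphi$ we put $\varphi_a=\varphi+\langle a,\cdot\rangle$. For $M>0$ and $y\in\mathbb R^p$ let $\Psi_M(y)=\min_iy_i+M\max_iy_i$.

**DEFINITION 1.1.** (1) A point $\bar x\in S$ is *locally properly efficient* for $(\mathrm{VP}_a)$ if, for some $M>0$, we have $\Psi_M(f^a(x)-f^a(\bar x))\ge0$ for all $x\in S$ near $\bar x$.

(2) It is *proximally proper* if, for some $M>0$ and $C\ge0$, we have $\Psi_M(f^a(x)-f^a(\bar x))\ge-C|x-\bar x|^2$ for all $x\in S$ near $\bar x$.

(3) A point $\bar x$ with $\varphi(\bar x)$ finite is a *proximal critical point* of $\varphi$ if, for some $C\ge0$, we have $\varphi(x)\ge\varphi(\bar x)-C|x-\bar x|^2$ near $\bar x$.

Part (1) is Geoffrion's definition on a neighborhood: the largest gain is at most $M$ times the largest loss. Properties (2) and (3) are necessary for local proper efficiency and local minimality, respectively.

**DEFINITION 1.2.** Let $\gamma>1$ and $v\ne0$. A *$\gamma$-sequence* at $\bar x$ in the direction $v$ is a sequence $(t_k,x_k)$ with $t_k\to0^+$ and $x_k=\bar x+t_kv+O(t_k^\gamma)$. Let $D^2_\gamma f^a(\bar x;v)$ be the set of $r\in\mathbb R^p$ such that, along some such sequence with $x_k\in S$,

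$$\limsup_{k\to\infty}2\bigl(f^a_i(x_k)-f^a_i(\bar x)\bigr)/t_k^2\le r_i,\qquad i=1,\dots,p.$$

Our second order condition is

$$D^2_\gamma f^a(\bar x;v)\cap(-\mathbb R^p_+\setminus\{0\})=\emptyset\quad\text{for all }v\ne0.\tag{1.1}$$

**REMARK 1.1.** Suppose that $f$ is twice differentiable and $\langle\nabla f_i^a(\bar x),v\rangle=0$ for all $i$. If $K^2(S,\bar x,v)$ is the second order contingent set, then

$$D_2^2f^a(\bar x;v)=\bigl\{(\langle\nabla f_i^a(\bar x),y\rangle+\langle v,\nabla^2f_i(\bar x)v\rangle)_{i=1}^p \mid y\in K^2(S,\bar x,v)\bigr\}+\mathbb R^p_+ .$$

So for these directions, (1.1) with $\gamma=2$ is the condition of [3, Theorem 2.1].

For a convex function $g$ differentiable at $\xi$, put

$$D_g(\xi',\xi)=g(\xi')-g(\xi)-\langle\nabla g(\xi),\xi'-\xi\rangle .$$

We use three known results.

**PROPOSITION 1.1** (Alexandrov, Mignot; see [7, Chapters 12 and 13]). *Let $g:\mathbb R^n\to\mathbb R$ be convex. At almost every $\xi$, $g$ is differentiable and there is a symmetric positive semidefinite matrix $H(\xi)$ such that all elements of $\partial g(\xi+\eta)$ equal $\nabla g(\xi)+H(\xi)\eta+o(|\eta|)$.*

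We call these *Alexandrov points*. At such a point, $D_g(\xi+\eta,\xi)=\frac12\langle H(\xi)\eta,\eta\rangle+o(|\eta|^2)$.

**PROPOSITION 1.2** (Area formula, [11, 3.1.8 and 3.2.5]). *Let $Z\subset\mathbb R^n$ be measurable, and let $\Theta:Z\to\mathbb R^n$ be differentiable relative to $Z$ at every point. Then $\int_Z|\det D\Theta|=\int\#\Theta^{-1}(y)\,dy$.*

**PROPOSITION 1.3** ([12]). *Let $E\subset\mathbb R^n$, $0<\alpha\le1$ and $c>0$. Suppose that $F:E\to\mathbb R$ and $P:E\to\mathbb R^n$ satisfy*

$$F(x')-F(x)-\langle P(x),x'-x\rangle\ge c|P(x')-P(x)|^{1+1/\alpha}\qquad(x,x'\in E).$$

*Then $F$ extends to a convex function on $\mathbb R^n$ whose gradient is $\alpha$-Hölder and equals $P$ on $E$.*

## 2. Second order optimality conditions along $\gamma$-sequences

We first bound the Hessian of a convex function on its sections, however long and thin they are. The proof uses the logarithmic Laplace transform, a standard tool of convex geometry (see [13]).

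**LEMMA 2.1.** *Let $g:\mathbb R^n\to\mathbb R$ be convex, $U$ a ball of radius $r$, and $h>0$. There is a measurable function $\Lambda_h\ge0$ with $\int_U\Lambda_h\le C_0\operatorname{vol}U$, where $C_0$ depends only on $n$, such that*

$$\langle H(\xi)(\xi'-\xi),\xi'-\xi\rangle\le\Lambda_h(\xi)\,h$$

*whenever $\xi\in U$ is an Alexandrov point, $|\xi'-\xi|\le r$ and $D_g(\xi',\xi)\le h$.*

*Proof.* Put $\tilde g=g+2nh|\cdot|^2/r^2$ and

$$\Phi(x)=h\log\int_{\mathbb R^n}e^{(\langle x,z\rangle-\tilde g(z))/h}\,dz .$$

Then $\Phi$ is smooth and convex. Fix an Alexandrov point $\xi$. Let $V=D_{\tilde g}(\cdot,\xi)/h\ge0$, and let $\nu$ be the probability measure with density proportional to $e^{-V}$. Its mean is $\bar z=\nabla\Phi(\nabla\tilde g(\xi))$ and its covariance is $\Sigma=h\nabla^2\Phi(\nabla\tilde g(\xi))$. By convexity of $V$, for every point $\xi'$ and Borel set $A$,

$$\nu\bigl(\tfrac12(\xi'+A)\bigr)\ge2^{-n}e^{-V(\xi')/2}\int_Ae^{V/2}\,d\nu.\tag{2.1}$$

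Taking $\xi'=\xi$ and $A=\mathbb R^n$, and using Jensen's inequality, we get $\int V\,d\nu\le2n$. Since $V(z)\ge2n|z-\xi|^2/r^2$, it follows that $|\bar z-\xi|\le r$.

Now let $\xi'$ be as in the statement, so that $V(\xi')\le2n+1$. For $u\in\mathbb R^n$ put $\sigma^2=\langle\Sigma u,u\rangle$ and $A=\{z\mid|\langle u,z-\bar z\rangle|\le2\sigma\}$. Then $\nu(A)\ge3/4$. By (2.1), the measure of $\frac12(\xi'+A)$ is at least a positive dimensional constant. On this set,

$$|\langle u,z-\bar z\rangle|\ge\tfrac12|\langle u,\xi'-\bar z\rangle|-\sigma .$$

Chebyshev's inequality gives $|\langle u,\xi'-\bar z\rangle|\le C\sigma$ with $C=C(n)$. The same holds with $\xi$ in place of $\xi'$. Hence $(\xi'-\xi)(\xi'-\xi)^T\le4C^2\Sigma$, and we may take $\Lambda_h(\xi)=4C^2\operatorname{tr}(\Sigma H(\xi))/h$.

Finally, consider $\Theta(\xi)=\xi+\nabla\Phi(\nabla\tilde g(\xi))$ on the Alexandrov points of $U$. It is injective, because

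$$\langle\Theta(\xi')-\Theta(\xi),\nabla\tilde g(\xi')-\nabla\tilde g(\xi)\rangle>0\qquad(\xi'\ne\xi).$$

Its image lies in a ball of radius $3r$. Its derivative is $I+\Sigma\tilde H/h$, where $\tilde H\ge H$ is the Hessian of $\tilde g$. The eigenvalues of $\Sigma\tilde H$ are nonnegative, so $\det D\Theta\ge\operatorname{tr}(\Sigma H)/h$. Proposition 1.2 gives the integral bound. $\square$

The next theorem says that the range of $\nabla g$ returns close to its tangent lines. It is essential that $L$ does not depend on $g$.

**THEOREM 2.1.** *Let $1<\gamma<\gamma_n$. There is $L=L(n,\gamma)$ with the following property. Let $g:\mathbb R^n\to\mathbb R$ be convex and $u\in\mathbb R^n$. Where $H(\xi)u\ne0$, put*

$$e(\xi)=\frac{H(\xi)u}{|H(\xi)u|},\qquad\kappa(\xi)=\frac{\langle H(\xi)u,u\rangle}{|H(\xi)u|^2}.$$

*For almost every such $\xi$ there are Alexandrov points $\xi_k$ and nonzero numbers $\tau_k\to0$ with*

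$$\nabla g(\xi_k)-\nabla g(\xi)=\tau_ke(\xi)+O(|\tau_k|^\gamma),\qquad\langle\xi_k-\xi,\nabla g(\xi_k)-\nabla g(\xi)\rangle\le L\kappa(\xi)\tau_k^2 .$$

*Proof.* Multiplying $g$ by a positive constant preserves the assertion and divides $\kappa$ by that constant. So it suffices to treat the points where $1\le\kappa\le2$. There the Cauchy–Schwarz inequality gives

$$\langle e(\xi),\eta\rangle^2\le2\langle H(\xi)\eta,\eta\rangle\qquad(\eta\in\mathbb R^n).\tag{2.2}$$

Put $\theta=\frac12(1-3d(\gamma-1))>0$ and $\lambda=4C_0/\theta$. An integer $N=N(n,\gamma)\ge2$ will be chosen at the end, and we set $L=73N^4$.

For Alexandrov points $\xi,\xi'$ write $\Delta\xi=\xi'-\xi$ and $\Delta x=\nabla g(\xi')-\nabla g(\xi)$. If the assertion fails at $\xi$, then for some rational $\rho>0$ there are no $\xi'$ and $\tau$ with

$$0<|\tau|<\rho,\qquad|\Delta x-\tau e(\xi)|<L|\tau|^\gamma,\qquad\langle\Delta\xi,\Delta x\rangle<L\tau^2.\tag{2.3}$$

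For fixed $\rho$ this is a closed condition on $(\xi,\nabla g(\xi),e(\xi))$, so it defines a measurable set of points with $1\le\kappa\le2$. Suppose that this set is not null. Then its intersection $E$ with some ball $U$ has $\operatorname{vol}E\ge\frac12\operatorname{vol}U$.

Call $Q\subset E$ a *$t$-cell* if there is a unit vector $e$ such that, for all $\xi,\xi'\in Q$,

$$|e(\xi)-e|\le t^{\gamma-1},\quad|\langle\Delta x,e\rangle|\le t,\quad|\Delta x^\perp|\le t^\gamma,\quad|\langle\Delta\xi,e\rangle|\le t,\quad|\Delta\xi^\perp|\le t^{2-\gamma}.$$

Here $\perp$ denotes the component orthogonal to $e$. A $t$-cell has outer measure at most $Ct^{1+d(2-\gamma)}$; in this proof $C$ depends only on $n$.

Let $Q$ be a $t$-cell with $t\le t_0$, where $t_0$ is small in terms of $N,\gamma,\rho$ and $U$. Put $s=t/N$. We split $Q$ into $s$-cells.

*Step 1.* On $Q$ we have $|\Delta x|\le2t$, $|\Delta\xi|\le2t^{2-\gamma}$ and $\langle\Delta\xi,\Delta x\rangle\le2t^2$. For every unit vector $e'$ with $|e'-e|\le t^{\gamma-1}$,

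$$\operatorname{dist}(\Delta x,\mathbb Re')\le2t^\gamma,\qquad|\langle\Delta\xi,e'\rangle|\le3t.\tag{2.4}$$

If $\tau=\langle\Delta x,e(\xi)\rangle$ satisfied $|\tau|\ge t/(6N^2)$, then (2.3) would hold. Therefore

$$|\Delta x|\le t/(6N^2)+2t^\gamma\le t/(3N^2)\quad\text{on }Q.\tag{2.5}$$

*Step 2.* Split $Q$ into at most $CN^{d(\gamma-1)}$ parts on which the values $e(\xi)$ have diameter at most $s^{\gamma-1}$. Fix a part, let $e'$ be one of these values, and let $\perp$ now refer to $e'$. On this part the map

$$z(\xi)=s^{-\gamma}\nabla g(\xi)^\perp+s^{\gamma-2}\xi^\perp$$

has a range of diameter at most $4N^\gamma$. (It is an anisotropic form of Minty's parametrization [14].) Split the part into at most $CN^{d\gamma}$ pieces on which $z$ has a range of diameter at most $1$.

For two points of a piece put $X=s^{-\gamma}\Delta x^\perp$ and $Y=s^{\gamma-2}\Delta\xi^\perp$. By (2.4) and (2.5),

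$$\bigl|\langle\Delta\xi,\Delta x\rangle-s^2\langle X,Y\rangle\bigr|\le s^2 .$$

Since $\nabla g$ is monotone, $\langle X,Y\rangle\ge-1$. Since $|X+Y|\le1$, we obtain $\langle X,Y\rangle\le\frac14$ and

$$|X|^2+|Y|^2\le3,\qquad D_g(\xi',\xi)\le\langle\Delta\xi,\Delta x\rangle\le2s^2.\tag{2.6}$$

In particular $|\Delta\xi|\le\sqrt3\,s^{2-\gamma}+3t\le2s^{2-\gamma}$.

*Step 3.* Call $\xi$ *$s$-good* if $\Lambda_{2s^2}(\xi)\le\lambda$, and *$s$-bad* otherwise. For two good points of a piece, Lemma 2.1, (2.2) and (2.6) give

$$|\langle\Delta\xi,e'\rangle|\le|\langle\Delta\xi,e(\xi)\rangle|+s^{\gamma-1}|\Delta\xi|\le(2\sqrt\lambda+2)s .$$

For two bad points, (2.4) gives the bound $3Ns$. Put $m=d(2\gamma-1)$. In view of (2.5) and (2.6), the good points of $Q$ are covered by $C_1N^m$ $s$-cells and the bad points by $C_1N^{m+1}$ $s$-cells. The constant $C_1$ depends on $n$ and $\lambda$, but not on $N$.

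*Step 4.* Let $s_j=t_0N^{-j}$. For each $j$, the $s_j$-bad points have measure at most $\frac\theta4\operatorname{vol}U$. So the points that are bad for more than $\theta k$ of the indices $1,\dots,k$ have measure at most $\frac14\operatorname{vol}U$.

Sort the other points of $E$ by their set of bad indices, into at most $2^k$ classes. The set $E$ is covered by finitely many $t_0$-cells. By Step 3, each class is covered by $O(C_1^kN^{(m+\theta)k})$ $s_k$-cells. Since $1+d(2-\gamma)-m=2\theta$, we conclude that

$$\tfrac14\operatorname{vol}U=O\bigl((2C_1N^{-\theta})^k\bigr)\qquad(k\to\infty).$$

This is a contradiction if $N$ is chosen with $N^\theta>2C_1$. $\square$

We can now prove the main result for one objective.

**THEOREM 2.2.** *Let $\varphi:\mathbb R^n\to(-\infty,+\infty]$ be lower semicontinuous and $1<\gamma<\gamma_n$. For almost every $a\in\mathbb R^n$, every proximal critical point $\bar x$ of $\varphi_a$ satisfies one of the following, with some $\varepsilon>0$:*

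(1) *$\varphi_a(x)\ge\varphi_a(\bar x)+\varepsilon|x-\bar x|^2$ for all $x$ near $\bar x$;*

(2) *$\varphi_a(x_k)\le\varphi_a(\bar x)-\varepsilon t_k^2$ along some $\gamma$-sequence at $\bar x$.*

*Proof.* Let $c>0$ be rational, and let $B$ be a closed rational ball meeting $\operatorname{dom}\varphi$. Put $\psi=\varphi+\frac c2|\cdot|^2$ on $B$ and $\psi=+\infty$ elsewhere. The conjugate $g=\psi^*$ is finite and convex. For each $\xi$, the function $\psi-\langle\xi,\cdot\rangle$ has minimizers, and they lie in $\partial g(\xi)$.

For $j\in\mathbb N$, let $Z_j$ be the set of $\xi$ having a minimizer $x(\xi)$ with

$$\psi(x)\ge\psi(x(\xi))+\langle\xi,x-x(\xi)\rangle+|x-x(\xi)|^2/j\quad\text{for all }x.$$

Adding two such inequalities shows that $x(\cdot)$ is Lipschitz on $Z_j$. Discard all values $a=c\,x(\xi)-\xi$, $\xi\in Z_j$, for which one of the following holds:

- $\xi$ is not an Alexandrov point of $g$;
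- the conclusion of Theorem 2.1 fails at $\xi$ for some $u\in\mathbb Q^n$ with $H(\xi)u\ne0$;
- $\det(cH(\xi)-I)=0$.

The first two cases give Lipschitz images of null sets, and the third gives a null set by Proposition 1.2. Doing this for all $c,B,j$ discards a null set.

Let $a$ be one of the remaining values and $\bar x$ a proximal critical point of $\varphi_a$. Then

$$\sigma:=\liminf_{x\to\bar x}2\bigl(\varphi_a(x)-\varphi_a(\bar x)\bigr)/|x-\bar x|^2>-\infty .$$

If $\sigma>0$, then (1) holds. Suppose that $\sigma\le0$, and take a rational $c>-\sigma$. For a small rational ball $B$ with $\bar x\in\operatorname{int}B$, the point $\xi=c\bar x-a$ lies in some $Z_j$, and $x(\xi)=\bar x$. Hence $\xi$ is an Alexandrov point and $\bar x=\nabla g(\xi)$. Write $H=H(\xi)$. For $x\in B$ and all $\eta$, Fenchel's inequality gives

$$\varphi_a(x)-\varphi_a(\bar x)+\tfrac c2|x-\bar x|^2\ge\langle\eta,x-\bar x\rangle-D_g(\xi+\eta,\xi),\tag{2.7}$$

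with equality if $x$ minimizes $\psi-\langle\xi+\eta,\cdot\rangle$.

Taking $\eta=(x-\bar x)/\mu$ with $\mu>\|H\|$, we get $\sigma+c\ge1/\mu$. In particular $H\ne0$. Next let $\eta\to0$ along a top eigenvector of $H$. The corresponding minimizers are $\bar x+H\eta+o(|\eta|)$, so the equality case gives $\sigma+c\le1/\|H\|$. Thus $\sigma+c=1/\|H\|$. Since $\det(cH-I)\ne0$, we have $\sigma\neq0$.

So $\sigma<0$, and we may choose $c$ above with $\sigma+c<|\sigma|/(8L)$. Take a rational $u$ so close to a top eigenvector that $\kappa(\xi)<2/\|H\|$. Let $\xi_k,\tau_k$ be given by Theorem 2.1, and put $x_k=\nabla g(\xi_k)$. The equality case of (2.7), with $\eta=\xi_k-\xi$, yields

$$\varphi_a(x_k)-\varphi_a(\bar x)\le\bigl(L\kappa(\xi)-\tfrac c2+o(1)\bigr)\tau_k^2\le\bigl(-\tfrac14|\sigma|+o(1)\bigr)\tau_k^2 .$$

Pass to a subsequence on which $\tau_k$ has constant sign. Then (2) holds with $t_k=|\tau_k|$ and $v=\pm e(\xi)$. $\square$

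## 3. Vector and differentiable versions of Theorem 2.2

The next theorem needs no qualification condition. It is stated along a reference line $\bar y+\mathbb R\mathbf 1$, and the exceptional set of perturbations may depend on this line. For $p=1$ the line imposes no restriction.

**THEOREM 3.1.** *Let $S$ be closed, let the $f_i$ be lower semicontinuous, and let $1<\gamma<\gamma_n$. Fix $\bar y\in\mathbb R^p$. For almost every $a\in\mathbb R^n$, the following are equivalent at every $\bar x\in S$ with $f(\bar x)\in\bar y+\mathbb R\mathbf 1$:*

(1) *$\bar x$ is locally properly efficient for $(\mathrm{VP}_a)$;*

(2) *$\bar x$ is proximally proper and satisfies (1.1);*

(3) *$\bar x$ is proximally proper and, for some $\varepsilon>0$, $\max_i(f_i^a(x)-f_i^a(\bar x))\ge\varepsilon|x-\bar x|^2$ for all $x\in S$ near $\bar x$.*

*Proof.* Assume (1). The function $\Psi_M$ is continuous, monotone and positively homogeneous. So $\Psi_M(r)\ge0$ for every $r\in D_\gamma^2f^a(\bar x;v)$. Since $\Psi_M<0$ on $-\mathbb R^p_+\setminus\{0\}$, (2) follows.

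Assume (2). Apply Theorem 2.2 to the function $\varphi$ equal to $\max_i(f_i-\bar y_i)$ on $S$ and to $+\infty$ elsewhere. For $x\in S$,

$$\varphi_a(x)-\varphi_a(\bar x)=\max_i\bigl(f_i^a(x)-f_i^a(\bar x)\bigr)\ge\frac{\Psi_M(f^a(x)-f^a(\bar x))}{1+M}.$$

Hence $\bar x$ is a proximal critical point of $\varphi_a$. The second alternative of Theorem 2.2 would give $-2\varepsilon\mathbf 1\in D_\gamma^2f^a(\bar x;v)$, contrary to (1.1). So (3) holds.

Assume (3). Then (1) holds with the constant $M+C/\varepsilon$, where $M$ and $C$ come from Definition 1.1(2). $\square$

**THEOREM 3.2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ have a locally $\alpha$-Hölder gradient, where $\alpha_n<\alpha\le1$. For almost every $a$, a proximal critical point $\bar x$ of $\varphi_a$ is a local minimizer if and only if*

$$\liminf_{t\to0^+}\bigl(\varphi_a(\bar x+tv)-\varphi_a(\bar x)\bigr)/t^2\ge0\quad\text{for all }v\in\mathbb R^n.\tag{3.1}$$

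*In that case $\varphi_a$ grows quadratically at $\bar x$.*

*Proof.* Necessity is clear. Choose $\gamma$ with $2/(1+\alpha)<\gamma<\gamma_n$. It suffices to show that the second alternative of Theorem 2.2 contradicts (3.1).

Let $(t_k,x_k)$ be a sequence as in that alternative, with direction $v$. For some $C$, the function $w(x)=\varphi_a(x)-\varphi_a(\bar x)+C|x-\bar x|^2$ is nonnegative near $\bar x$, and $w(x_k)=O(t_k^2)$. Put $\ell_k=t_k^{2/(1+\alpha)}$. A step of length $\ell_k$ against the gradient gives

$$0\le w(x_k)-\ell_k|\nabla w(x_k)|+O(\ell_k^{1+\alpha}).$$

So $|\nabla w(x_k)|=O(t_k^2/\ell_k)$. Since $|x_k-\bar x-t_kv|=o(\ell_k)$, we get $w(\bar x+t_kv)=w(x_k)+o(t_k^2)$. Therefore $\varphi_a(\bar x+t_kv)=\varphi_a(x_k)+o(t_k^2)$, and (3.1) fails. $\square$

A minimizer of a positively weighted sum is properly efficient [1]. This gives the following corollary.

**COROLLARY 3.1.** *Let $S=\mathbb R^n$, and let the $f_i$ have locally $\alpha$-Hölder gradients with $\alpha_n<\alpha\le1$. Fix positive weights $\lambda_i$ with sum $1$, and put $\varphi=\sum_i\lambda_if_i$. For almost every $a$, each proximal critical point of $\varphi_a$ that satisfies (3.1) is locally properly efficient for $(\mathrm{VP}_a)$.*

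## 4. Sharpness of the exponents

**THEOREM 4.1.** *Let $\gamma>\gamma_n$ and $0<\alpha<\alpha_n$. There is a function $\varphi:\mathbb R^n\to\mathbb R$ with locally $\alpha$-Hölder gradient that has the following property. For almost every $a$, $\varphi_a$ has a proximal critical point $\bar x$ which is not a local minimizer, although*

$$\bigl(\varphi_a(x_k)-\varphi_a(\bar x)\bigr)/t_k^2\to+\infty$$

*along every $\gamma$-sequence at $\bar x$.*

The proof needs many points in the plane, each with a line that misses the others. Such configurations are studied in [15]–[18]. From that work we take the ideas of self-affine iteration [16], of tangents to a parabola [17], and of a positive definite quadratic obstruction [18]. The use of digit vectors is due to Behrend [19]. Our configuration must in addition tolerate slope errors of order $1/T$ while using almost $T$ abscissas. This is achieved by interlacing the digit blocks.

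**LEMMA 4.1.** *For each $\varepsilon>0$ there are arbitrarily large integers $T$, a set $X\subset T^{-1}\mathbb Z\cap[0,1)$, and numbers $b(x)\in[0,1]$ and measurable sets $Y(x)\subset[0,1]$ for $x\in X$, such that:*

(1) *$T^{-1}\mathbb Z\cap[0,1)$ is a disjoint union of at most $T^\varepsilon$ translates of $X$;*

(2) *each $Y(x)$ has measure at least $T^{-\varepsilon}$;*

(3) *$|y'-y-b(x)(x'-x)|\ge|x'-x|/T$ for all $x,x'\in X$, $y\in Y(x)$ and $y'\in Y(x')$.*

*Proof.* Fix integers $m\ge\max(3,3/\varepsilon)$ and $J\ge m^2$. Let $C$ be an integer that is large in terms of $m$, and put $r=C^{m-1}$, $M=Cr$ and $T=M^{mJ+m^2}$. Note that $M^{3J}\le T^\varepsilon$. The positions

$$\pi(j,i)=mj+(m-1)i\qquad(1\le j\le J,\ 1\le i\le m-1)$$

are distinct, since $\pi(j,i)\equiv-i\pmod m$. Given blocks $u_1,\dots,u_J\in\{0,\dots,r-1\}^{m-1}$, set

$$x_j=\sum_iu_{j,i}M^{-\pi(j,i)},\quad b_j=\sum_iu_{j,i}M^{-\pi(j,m-i)},\quad x=\sum_jx_j,\quad b(x)=\sum_jb_j .$$

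Let $X$ be the set of all these $x$. Since $r$ divides $M$, expansion in base $M$ shows that the grid is tiled by $T/r^{(m-1)J}\le M^{2J+m^2}\le T^\varepsilon$ translates of $X$. This proves (1).

Write $b_{<j}=\sum_{l<j}b_l$, and similarly for other partial sums. Put $k_j=2mj+m(m-1)$ and

$$\Theta_j(x)=b_{<j}\,x+b_j\,x_{>j}+\tfrac12M^{-k_j}|u_j|^2 .$$

Let $Y(x)$ consist of the $y\in[0,1]$ such that

$$\operatorname{dist}\bigl(M^{k_j}(y-\Theta_j(x)),M^2\mathbb Z\bigr)\le\tfrac1{16}\qquad(j=1,\dots,J).$$

The $j$th condition defines intervals of length $M^{-k_j}/8$ with period $M^{2-k_j}$. Those contained in a given interval of the preceding generation, or in $[0,1]$ when $j=1$, fill at least the fraction $1/(16M^2)$ of it. So $Y(x)$ has measure at least $M^{-3J}$, which proves (2).

Let $x\ne x'$, and let $j$ be the first block in which they differ. Denote differences by $\Delta$. The number $\Omega=\Theta_j(x')-\Theta_j(x)-b(x)\Delta x$ equals

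$$\tfrac12M^{-k_j}(|u_j'|^2-|u_j|^2)-b_{\ge j}\,\Delta x_j+\Delta b_j\,x'_{>j}-b_{>j}\,\Delta x_{>j}.$$

Expand the last three products. A digit $(l,i)$ of the first factor and a digit $(l',i')$ of the second contribute an integer of modulus at most $r^2$ times $M^{-k_j-\mu}$, where

$$\mu=m\sigma+(m-1)\nu,\qquad\sigma=l+l'-2j\ge0,\qquad\nu=i'-i,\quad|\nu|\le m-2 .$$

If $|\mu|\le1$, reduction modulo $m$ gives $\nu=-\mu$, and then $\sigma=\mu$. The contributions to $M^{k_j}\Omega$ are therefore as follows.

- Terms with $\mu\le-2$ are multiples of $M^2$, and there are no terms with $\mu=-1$.
- Terms with $\mu=0$ sum to $-\langle u_j,\Delta u_j\rangle$. Together with the first summand they give $\frac12|\Delta u_j|^2$.
- Terms with $\mu=1$ come from $b_{j+1}\Delta x_j$ and $\Delta b_jx'_{j+1}$. Their total modulus is at most $2r\sum_i|\Delta u_{j,i}|/M\le2|\Delta u_j|^2/C$.
- For each $\mu\ge2$ there are at most $m^2(\mu+m)$ terms. Over all such $\mu$, their total modulus is at most $C^{-2}$ times a constant depending only on $m$.

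Since $1\le|\Delta u_j|^2\le mr^2$, for large $C$ we obtain $M^{k_j}\Omega\in M^2\mathbb Z+[\frac14,\frac12M^2]$. The definition of $Y$ now gives $|y'-y-b(x)\Delta x|\ge M^{-k_j}/8$. As $|\Delta x|\le M^{-mj}$, this is at least $|\Delta x|/T$. $\square$

*Proof of Theorem 4.1.* Choose $\varepsilon>0$ so small that

$$\gamma_0:=1+\frac{1+2\varepsilon}{3d}<\min\Bigl(\gamma,\frac2{1+\alpha}\Bigr).$$

Take a large $T$ from Lemma 4.1. The grid $T^{-3}\mathbb Z\cap[0,1)$ is a disjoint union of translates $X+z_\rho$, $\rho=1,\dots,R$, with $R\le T^{2+\varepsilon}$. Put

$$N=T^{3d},\qquad\delta=N^{-\gamma_0}=T^{-3d-1-2\varepsilon},\qquad\omega=T^{1-3d}/8,$$

and let $K$ be an even integer between $T^{3d-1-\varepsilon}$ and $2T^{3d-1-\varepsilon}$. For large $T$,

$$100R\delta\le\omega\le\frac1{8T^2},\qquad\delta N\le\frac1{32T},\qquad\delta^{-\alpha}<\delta N^2<K<\delta^{-1}.\tag{4.1}$$

*Step 1: a pattern of lines.* Call the intervals $[x+z_\rho,x+z_\rho+T^{-3})$, $x\in X$, *columns*. By Lemma 4.1(2), we can select $K/2$ points $y\in Y(x)$ at mutual distances at least $\omega$. Assign to the column the $K$ affine functions

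$$\ell(s)=\pm\bigl(10\rho+y+b(x)(s-x-z_\rho)\bigr).$$

On $[0,1]$, any two of them differ by at least $\omega$. If $s,s'$ lie in different columns and $\ell,\ell'$ are assigned to these columns, then

$$|\ell'(s')-\ell(s')|\ge\frac1{8T}\Bigl(|s'-s|+\frac1T\Bigr).\tag{4.2}$$

Indeed, the left side is at least $7$ if the signs or the indices $\rho$ differ. Otherwise Lemma 4.1(3) bounds it below by $|x'-x|/T-T^{-3}$, where $|x'-x|\ge1/T$ and $|s'-s|\le2|x'-x|$.

For $s,q\in[0,1)$, let $\Gamma(s,q)$ be the $(\lfloor Kq\rfloor+1)$st smallest value at $s$ of the functions assigned to the column of $s$. Let $\Gamma'(s,q)$ be the corresponding slope. Extend both with period $1$ in each variable. Then $|\Gamma|\le12R$ and $|\Gamma'|\le1$, and both have mean zero in $q$. Define

$$h(s,q)=\sum_{k\ge0}\delta^k\,\Gamma(N^ks,K^kq),\qquad\beta(s,q)=\sum_{k\ge0}(\delta N)^k\,\Gamma'(N^ks,K^kq).$$

*Step 2: separation.* Let $0\le q<q'<1$ first differ in the $(k+1)$st digit in base $K$. The terms of $h$ with index less than $k$ agree. The term with index $k$ increases by at least $\omega\delta^k$, and the later ones change by at most $48R\delta^{k+1}$ in total. By (4.1),

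$$h(s,q')-h(s,q)\ge\tfrac\omega2\delta^k\ge\tfrac\omega2(q'-q)^{1/\alpha}.\tag{4.3}$$

Next suppose that $N^ks$ and $N^ks'$ have the same integer part, and fractional parts in different columns. We claim that, for all $q,q'\in[0,1)$,

$$|h(s',q')-h(s,q)-\beta(s,q)(s'-s)|\ge\tfrac\omega2\delta^k.\tag{4.4}$$

Write the expression termwise as $\sum_l\delta^lE_l$. For $l<k$ the two columns at level $l$ agree. Let $j\le k$ be the first level at which the columns or the selected functions differ. Then $E_l=0$ for $l<j$, and

$$\sum_{l>j}\delta^{l-j}|E_l|\le48R\delta+2\delta N^{j+1}|s'-s| .$$

If $j<k$, the right side is at most $50R\delta\le\omega/2$, while $|E_j|\ge\omega$. If $j=k$, then (4.1) and (4.2) show that it is at most $|E_k|/2$, and that $|E_k|\ge\omega$. This proves (4.4).

From now on $s\in[0,1)$ and $q\in[0,1)^d$. Define $Z(s,q),B(s,q)\in\mathbb R^d$ by

$$Z_i(s,q)=h(T^{3(i-1)}s,q_i),\qquad B_i(s,q)=T^{3(i-1)}\beta(T^{3(i-1)}s,q_i).$$

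If $s\ne s'$ first differ in digit number $dk+i$ in base $T^3$, with $1\le i\le d$, then (4.4) applies to the $i$th coordinate and $|s'-s|\le N^{-k}$. Hence

$$|Z(s',q')-Z(s,q)-(s'-s)B(s,q)|\ge\tfrac\omega2|s'-s|^{\gamma_0}.\tag{4.5}$$

*Step 3: a potential.* Since $Z_i$ and $B_i$ depend only on $s$ and $q_i$, we may put

$$G(s,q)=\sum_i\int_0^{q_i}Z_i(s,z)\,dz,\qquad G'(s,q)=\sum_i\int_0^{q_i}B_i(s,z)\,dz .$$

The function $G'$ is Lipschitz in $q$, uniformly in $s$. By the mean zero property,

$$G(s,q)=\sum_k(\delta/K)^kW(N^ks,K^kq),$$

where $W$ is bounded and, on each interval $[j/N,(j+1)/N)$, affine in $s$ with uniformly bounded slope. Moreover, $G'$ is the termwise derivative of this series in $s$.

For an integer $Q\ge2$ let

$$E_Q=\Bigl\{s\in[0,1]\ \Bigm|\ \operatorname{dist}(Q^{k+1}s,\mathbb Z)\ge\frac1{10(k+1)^2}\ \text{ for all }k\ge0\Bigr\}.$$

This is a compact subset of $(0,1)$ of measure greater than $1/2$.

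Let $s\in E_N$ and $\tau=s'-s$. The $k$th term of $G$ is affine between $s$ and $s'$ unless $N^{-k}\le10N(k+1)^2|\tau|$. Summing over the indices $k$ that satisfy this inequality gives

$$|G(s',q)-G(s,q)-G'(s,q)\tau|\le\theta(\tau)\tau^2,\qquad|G'(s',q)-G'(s,q)|\le\theta(\tau)|\tau|,\tag{4.6}$$

where $\theta(\tau)$ is a constant times the sum of $(k+1)^4(\delta N^2/K)^k$ over those indices. By (4.1), $\theta$ is bounded and $\theta(\tau)\to0$ as $\tau\to0$.

Now let $q\in E_K^d$. Each term of $Z(s,\cdot)$ and $B(s,\cdot)$ is constant near $q$, so $B(s,\cdot)$ is continuous at $q$. The same summation, using $\delta K<1$, bounds the variation of $Z$. Thus

$$Z(s,q+\eta)-Z(s,q)=o(|\eta|),\qquad G'(s,q+\eta)-G'(s,q)=\langle B(s,q),\eta\rangle+o(|\eta|).\tag{4.7}$$

*Step 4: the function.* Fix $A\ge2\sup\theta+2$. For $s\in E_N$ and $q\in[0,1)^d$ put $x(s,q)=(s,Z(s,q))\in\mathbb R^n$. These points are distinct by (4.3), and they form a bounded set $\mathcal C$. At $x=x(s,q)$ prescribe

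$$F(x)=\langle q,Z(s,q)\rangle-G(s,q)+\tfrac A2s^2,\qquad P(x)=\bigl(As-G'(s,q),\,q\bigr).$$

For $x'=x(s',q')$ and $\tau=s'-s$, direct computation gives

$$\begin{aligned}F(x')-F(x)-\langle P(x),x'-x\rangle={}&\bigl[G(s',q)-G(s',q')-\langle Z(s',q'),q-q'\rangle\bigr]\\&-\bigl[G(s',q)-G(s,q)-G'(s,q)\tau\bigr]+\tfrac A2\tau^2.\end{aligned}\tag{4.8}$$

By (4.3) and (4.6), this is at least $c|q'-q|^{1+1/\alpha}+\tau^2$ for some $c>0$. Also $|P(x')-P(x)|=O(|\tau|+|q'-q|)$. So Proposition 1.3 extends $F$ to a convex function with $\alpha$-Hölder gradient.

Let $\varrho$ be a regularized distance to the closure of $\mathcal C$ [20, Chapter VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,\mathcal C)$, and off that closure it is smooth with $|\nabla^j\varrho|=O(\varrho^{1-j})$. Hence $\varrho^{1+\alpha}$ has an $\alpha$-Hölder gradient. Define

$$\varphi(x)=F(x)-Ax_1^2+\varrho(x)^{1+\alpha}.$$

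Let $s$ be a nonisolated point of $E_N$ and $q\in E_K^d$. Put $\bar x=x(s,q)$ and $a=(As+G'(s,q),-q)$. By (4.6), the map $(s,q)\mapsto a$ is bi-Lipschitz, so these values $a$ form a set $\mathcal A$ of positive measure. We have

$$\varphi_a(x)-\varphi_a(\bar x)=D_F(x,\bar x)-A(x_1-s)^2+\varrho(x)^{1+\alpha}.\tag{4.9}$$

Thus $\bar x$ is a proximal critical point. As $s'\to s$ in $E_N$, the points $x(s',q)$ tend to $\bar x$. By (4.6) and (4.8), the value of (4.9) at these points is $-\frac A2\tau^2+o(\tau^2)$. So $\bar x$ is not a local minimizer.

*Step 5: the test.* Suppose that (4.9) is bounded above by a constant times $t_k^2$ along a $\gamma$-sequence $(t_k,x_k)$ with direction $v=(v_1,v')$. Then $D_F(x_k,\bar x)$ and $\varrho(x_k)^{1+\alpha}$ are both $O(t_k^2)$.For $\zeta\in\mathbb R^d$ let $x_k'=x(s,q+t_k\zeta)$. Convexity and (4.7) give

$$D_F(x_k,\bar x)\ge\langle P(x_k')-P(\bar x),x_k-x_k'\rangle=t_k^2\bigl(\langle\zeta,v'-v_1B(s,q)\rangle+o(1)\bigr).$$

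Since $\zeta$ is arbitrary, $v'=v_1B(s,q)$, and hence $v_1\ne0$.

On the other hand, $\operatorname{dist}(x_k,\mathcal C)=O(t_k^{2/(1+\alpha)})$. By the choice of $\gamma_0$, there are points

$$x(s_k,q_k)=\bar x+t_kv_1(1,B(s,q))+o(t_k^{\gamma_0}).$$

This contradicts (4.5), and proves the assertion for $a\in\mathcal A$.

Finally, let $(a_j)$ be dense in $\mathbb R^n$. By the Lebesgue density theorem, $\bigcup_j(a_j+\mathcal A)$ has full measure. Let $\chi$ be a smooth compactly supported function equal to $1$ near the closure of $\mathcal C$. Choose $w_j\to\infty$ so that the functions $\chi(\cdot-w_j)$ have disjoint supports. Then

$$\sum_j\chi(x-w_j)\bigl(\varphi(x-w_j)-\langle a_j,x\rangle\bigr)$$

has the required property for almost every $a$. $\square$

Taking $f_1=\dots=f_p=\varphi$, $S=\mathbb R^n$ and $\bar y=0$, we obtain the following corollary.

**COROLLARY 4.1.** *For every $p\ge1$, Theorem 3.1 is false if $\gamma>\gamma_n$. Theorem 3.2 is false if $0<\alpha<\alpha_n$.*

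**REMARK 4.1.** Take $\gamma=2$ in Theorem 4.1. At the points $\bar x$ obtained there, the gradient of $\varphi_a$ vanishes and every parabolic second order derivative in a nonzero direction equals $+\infty$. So these nonoptimal points satisfy the conclusions of [3, Theorems 3.2 and 3.3].

The same happens for [3, Theorem 2.1], with the closed set $S=\operatorname{epi}\varphi\subset\mathbb R^{n+1}$ and the linear objective $x_{n+1}+\langle a,x\rangle$. Indeed, the second order contingent set at $(\bar x,\varphi(\bar x))$ is empty in every nonzero critical direction. In particular, semialgebraicity cannot simply be dropped from the generic parabolic criterion of [10], even at proximal critical points.

**REMARK 4.2.** We do not decide the cases $\gamma=\gamma_n$ and $\alpha=\alpha_n$. The sharpness of $\gamma_n$ refers to the class of problems in Theorems 2.2 and 3.1. For twice differentiable objectives on closed subsets of $\mathbb R^n$, the best exponent may be larger.
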